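\documentclass[conference,10pt,a4paper]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\theoremstyle{plain} \newtheorem{thm}{Theorem}
\theoremstyle{plain} \newtheorem{defn}{Definition}
\theoremstyle{definition} \newtheorem{exmp}{Example}
\theoremstyle{definition} \newtheorem{remark}{Remark}

\title{A Simpler Proof of the Forbidden Sub-Matrix Criterion for Hiding Functions of Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two honest-but-curious users with inputs from finite sets wish to compute a function. From each user, a prescribed function of the inputs must stay perfectly hidden, beyond what that user's input and the function value reveal. Kurri and Prabhakaran showed that, in the distribution-free setting, this is possible exactly when the matrix of the function has no forbidden sub-matrix. We give a simpler proof, with one short argument for each direction, which covers randomized protocols with any error probability below $1/2$. It rests on the observation that the distributions of the successive partial transcripts are themselves the messages of a deterministic protocol. The same observation removes randomness and error from any such protocol without adding rounds or losing privacy.
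\end{abstract}

\section{Introduction}
Users who compute a function together may care about protecting only some features of their data. Kurri and Prabhakaran~\cite{KP20} modelled this with three functions of Alice's input $x$ and Bob's input $y$. The users compute $f(x,y)$, while $g(x,y)$ is hidden from Alice and $h(x,y)$ is hidden from Bob. Their main theorem~\cite[Theorem~1]{KP20} says that this can be done if and only if the matrix of $f$ has no \emph{forbidden} sub-matrix. That theorem is the subject of this note.

The case where the entire inputs are hidden is due to Beaver~\cite{Beaver89} and Kushilevitz~\cite{Kush92}. For that case, Maji et al.~\cite{MPR09} extended the criterion to statistical privacy, which we do not consider, and Narayan et al.~\cite{NTW15} described the same functions in terms of common randomness. The proof in~\cite{KP20} follows that of Kushilevitz. Its necessity part tracks the probability of a fixed string of messages through the rounds and along chains of related inputs. Its sufficiency part builds a protocol from the optimal decompositions of a decomposable matrix.

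Haupt and Hitzig~\cite{HH21} proved an analogous criterion in mechanism design, for deterministic error-free protocols that protect entire inputs. They obtain necessity from the earliest query that separates two inputs of a product set, and sufficiency from binary queries. We use both devices, and claim no new idea for sufficiency. What we add is a way to make the deterministic argument apply directly to protocols that toss coins and make errors: \emph{treat the distribution of the conversation so far as if it were the message}. This distribution depends on both inputs, but the next speaker can update it from his or her own input alone.

This note contains the following.
\begin{itemize}
\item We prove the characterization of~\cite{KP20} in full, that is, for finite input sets, arbitrary $f,g,h$, perfect privacy, and randomized protocols with error below $1/2$ (Theorem~\ref{thm:main}). Remark~\ref{rem:compare} lists the steps of the earlier proof that are no longer needed.
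\item As a by-product, any such protocol can be made deterministic and error-free, with the same privacy and number of rounds (Theorem~\ref{thm:det}). This does not rely on the characterization.
\end{itemize}

\section{Privacy Against Both Users}
\subsection{Distribution-Free Setting}
Alice holds $x\in\mathcal X$ and Bob holds $y\in\mathcal Y$, where $\mathcal X$ and $\mathcal Y$ are finite. Write $R$ for the $\mathcal X\times\mathcal Y$ matrix with entries $f(x,y)$. In a protocol $\Pi$ the users take turns to send finite strings $m_1,\dots,m_t$. Each is computed from the sender's input, the sender's private randomness, and the earlier messages. A user may pass by sending a blank, and a protocol that finishes early may repeat its last message. As in~\cite{KP20}, the last message carries the output $\Pi(x,y)$, and $\Pi$ is \emph{correct} if $P(\Pi(x,y)=f(x,y))>1/2$ for every input $(x,y)$.

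Let $m^i=(m_1,\dots,m_i)$. If Alice speaks in round $i$, we have the usual factorization\footnote{The event that the conversation begins with $m^i$ is $A_i\cap B_i$. Here $A_i$ says that Alice's randomness, with input $x$, produces her messages in $m^i$ in response to the earlier ones, and $B_i$ says the same for Bob with input $y$. These events are independent. When Alice speaks, $B_i=B_{i-1}$ and $A_i\subseteq A_{i-1}$. So \eqref{eq:step} holds with last factor $P(A_i|A_{i-1})$, taken to be $0$ if $P(A_{i-1})=0$.}
\begin{equation}\label{eq:step}
p(m^i|x,y)=p(m^{i-1}|x,y)\,p(m_i|x,m^{i-1}).
\end{equation}
If Bob speaks, the last factor has $y$ in place of $x$.

Call two inputs a \emph{protected pair} if they have the same value of $f$ and either
\begin{itemize}
\item lie in the same row and have different values of $g$, or
\item lie in the same column and have different values of $h$.
\end{itemize}
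A protocol is \emph{private} if the two inputs of every protected pair give the same distribution of the transcript $m^t$. The two kinds of pairs express privacy against Alice and against Bob, respectively, exactly as defined in~\cite{KP20}. The triple $(f,g,h)$ is \emph{securely computable} if it has a correct and private protocol.

Let $N=C\times D$ be a sub-matrix of $R$, with $C\subseteq\mathcal X$ and $D\subseteq\mathcal Y$ nonempty. Rows $x_1,x_2\in C$ are \emph{related} in $N$ if $(x_1,y),(x_2,y)$ is a protected pair for some $y\in D$. Columns $y_1,y_2\in D$ are related in $N$ if $(x,y_1),(x,y_2)$ is a protected pair for some $x\in C$. \emph{Equivalence} of rows, or of columns, is the reflexive and transitive closure of this relation.\footnote{In the printed definition of these relations in~\cite{KP20}, $g$ and $h$ are interchanged, and the restriction to $y\in D$ and $x\in C$ is left implicit. The form given here is the one required by the privacy definition and by Example~1 of that paper.} We call $N$ \emph{monochromatic} if $f$ is constant on it.

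\begin{defn}
A non-monochromatic sub-matrix is \emph{forbidden} if its rows form a single equivalence class and so do its columns.
\end{defn}

\begin{thm}[Kurri and Prabhakaran~\cite{KP20}]\label{thm:main}
Let $f,g,h$ be functions on a finite set $\mathcal X\times\mathcal Y$. Then $(f,g,h)$ is securely computable if and only if no sub-matrix of $R$ is forbidden.
\end{thm}

\begin{exmp}
It matters that the relations are formed inside the sub-matrix. Take $g(x,y)=y$, $h(x,y)=x$, and
\[
R=\begin{pmatrix}0&1\\0&2\end{pmatrix}.
\]
The first column is the only protected pair. The two rows are therefore related in $R$, but not in the sub-matrix formed by the second column, and no sub-matrix is forbidden. In a secure protocol, Bob announces $y$ and then Alice announces $f(x,y)$.
\end{exmp}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A \emph{cut} of a sub-matrix $N$ is a split of its rows, or of its columns, into two nonempty sides that separates no protected pair lying in $N$. A split is a cut exactly when each side is a union of equivalence classes. So we must show that $(f,g,h)$ is securely computable if and only if every non-monochromatic sub-matrix has a cut.

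\underline{`Only if' part}:
Fix a correct and private protocol, and let $L_i(x,y)$ be the distribution of its first $i$ messages on input $(x,y)$. Let $N$ be non-monochromatic. The function $L_0$ is constant. The function $L_t$ is not constant on $N$, since it determines $f$ as the unique output of probability above $1/2$. Take the least $i$ for which $L_i$ is not constant on $N$, and suppose by symmetry that Alice speaks in round $i$.

By \eqref{eq:step}, $L_i(x,y)$ is determined by $L_{i-1}(x,y)$ and $x$. On $N$, it is therefore a non-constant function of $x$ alone. Choose one of its values on $N$, and split the rows into those where it takes this value and the rest. The inputs of a protected pair have the same $L_t$, hence the same marginal $L_i$, so they fall on the same side. This split is a cut.

\underline{`If' part}:
We show by induction on the size of $N$ that every sub-matrix $N$ has a deterministic protocol that is error-free and private on the inputs in $N$. If $N$ is monochromatic, Alice announces its value. Otherwise $N$ has a cut. The user whose inputs are split announces which side contains the input, and the users continue with the protocol for that side. A protected pair in $N$ lies on one side, so its two inputs give the same announcement and, by induction, the same continuation. Taking $N=R$ finishes the proof.
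\end{proof}

\begin{remark}\label{rem:compare}
The necessity proof in~\cite{KP20} compares the conditional probabilities $p(m_i|x,m^{i-1})$ at different inputs. It orders the rows and columns so that each is related to an earlier one, treats the first round and the prefixes of probability zero separately, cancels the prefix probability in \eqref{eq:step}, and carries the resulting equality along the ordering. None of these steps occurs above. Privacy constrains $L_i$ directly, and all we take from \eqref{eq:step} is which variables $L_i$ depends on.

The sufficiency proof in~\cite{KP20} defines row, column, and recursive decomposability, passes from the absence of forbidden sub-matrices to decomposability, and then analyses a protocol built from optimal decompositions. Here any cut will do, and one induction gives termination, correctness, and privacy together.
\end{remark}

\begin{remark}
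The theorem does not depend on our conventions about length and output. These entered the `only if' part only in showing that some $L_i$ is not constant on $N$.

Suppose the number of rounds is unbounded but finite with probability one. Extend finished transcripts by blanks. The sequence $L_0,L_1,\dots$ and the transcript distribution determine each other, so such an $i$ still exists.

Suppose instead that the output is not sent, and each user computes it locally, correctly with probability above $1/2$. Applying \eqref{eq:step} to Alice's output as if it were one more message shows that $f$ is determined by $L_t$ and $x$. Likewise, $f$ is determined by $L_t$ and $y$. If $L_t$ were constant on $N$, then $f$ would be constant along each row and each column of $N$, and $N$ would be monochromatic.
\end{remark}

\subsection{Removing Randomness and Error}
The `only if' part treated $L_1,\dots,L_t$ as the messages of a deterministic protocol. The users can in fact run this protocol.

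\begin{thm}\label{thm:det}
Let $\mathcal X$ and $\mathcal Y$ be finite, and let $\Pi$ be a correct $t$-round protocol for $f$. There is a deterministic error-free $t$-round protocol $\Pi'$ for $f$ in which two inputs have the same transcript if and only if they have the same transcript distribution in $\Pi$. In particular, $\Pi'$ is private for every $g$ and $h$ for which $\Pi$ is private.
\end{thm}

\begin{proof}
In round $i$ of $\Pi'$, the speaker sends a label for $L_i(x,y)$, which has at most $|\mathcal X||\mathcal Y|$ possible values. By \eqref{eq:step}, the speaker can compute it from his or her own input and $L_{i-1}(x,y)$, which is constant for $i=1$ and is given by the previous message for $i>1$. Since $L_t(x,y)$ determines $f(x,y)$, the last speaker can attach the exact output. Each $L_i$ is a marginal of $L_t$, so the transcript of $\Pi'$ and $L_t(x,y)$ determine each other.
\end{proof}

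\begin{remark}
For $g(x,y)=y$ and $h(x,y)=x$, Kushilevitz~\cite{Kush92} deduced from his characterization that randomness does not save rounds. Theorem~\ref{thm:det} gives this for all $g$ and $h$ by transforming the protocol directly.
\end{remark}

\end{document}
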